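# The Exact Lifetime of Label-Free Adaptation under Gradual Drift

Claude

*Autonomous unpublished manuscript*

**Summary.** A classifier is trained on a labeled source and then receives $n$ unlabeled examples from each of a sequence of domains, which drift by at most $\Delta$ per step. We determine how long any method can keep it accurate. For compact model classes under mild conditions, the lifetime is $\exp[\{1+o(1)\}\,nC(\Delta)]$ as $n/\Delta\to\infty$. Here $C(\Delta)$ is the least Chernoff information between two drifts that start together and end with the same feature law but different labels. The result covers both large batches and one example per step. When the class is identifiable up to relabeling, the same exponent gives the label rate needed to remain accurate indefinitely, and active querying does not improve it. For two Gaussian classes we compute $C(\Delta)$ explicitly. It does not depend on the dimension, and a polynomial-time spectral method attains it in the limit of weak signal and slow drift.

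**Key words:** Chernoff information; Gaussian mixture model; Gradual domain adaptation; Minimax lower bound; Test-time adaptation.

## 1. Introduction

### 1.1 Background

The data seen by a deployed classifier change as sensors age and populations shift. New unlabeled examples are cheap, but new labels are not. Gradual domain adaptation and continual test-time adaptation therefore update the classifier from unlabeled data alone, relying on consecutive domains being close.

Such updates can work for a long time and then fail. Press et al. (2023) found that almost all of the methods they tested eventually collapse on long streams. This raises three questions. Is collapse a defect of particular methods, or is it unavoidable? If it is unavoidable, when must it happen? How many labels prevent it?

### 1.2 Related Work

The closest work is on gradual domain adaptation. Kumar et al. (2020) proved an error bound for self-training that is exponential in the number $T$ of domains. For two Gaussian classes they removed the dependence on $T$, assuming infinite unlabeled data and drift at most a quarter of the signal. Wang et al. (2022) gave an additive bound containing $T\Delta+T/\sqrt n$, which is informative when the total drift is small. Saberi et al. (2024) pointed out the lack of a characterization of the problems in which error does not propagate, and gave sufficient conditions. For two Gaussian classes in dimension $p$, with signal at least eleven noise standard deviations, their guarantee uses $n\ge p\log T/\varepsilon^4$ examples per domain. To our knowledge, no matching finite-sample converse is known, even in this Gaussian model.

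A second line of work studies drift more broadly. Hoang et al. (2024) analyzed the collapse of a particular pseudo-labeling rule. Learning under drift with a continuing supply of labels was studied by Barve and Long (1997), Hanneke et al. (2015) and Ma et al. (2026). Bienstock et al. (2022) obtained rates for tracking a drifting principal subspace. A subspace does not say which class is which, and this is the information whose loss we quantify.

Several classical ideas enter our analysis. The failure we describe is analogous to a cycle slip in a phase-locked loop (Viterbi, 1963). Its accumulation resembles that of errors in computing a parity from noisy bits (Feige et al., 1994). The proofs use the testing exponent of Chernoff (1952), the histogram test of Hoeffding (1965), and the tilting argument of Shannon et al. (1967).

### 1.3 Our Contributions

The first contribution is the exact exponent of the lifetime, with matching upper and lower bounds. It requires neither smoothness nor a finite-dimensional parameter. For general classes, the lower bound lets the drift react to past data. For classes identifiable up to relabeling, it holds for sequences fixed in advance, which is the standard model. For these classes we also obtain the exact exponent of the label rate.

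The second contribution concerns two Gaussian classes. As $T\to\infty$, we show that $\{1+o(1)\}\log T/C(\Delta)$ examples per domain are necessary and sufficient. The constant is explicit and depends on neither the dimension nor the accuracy. The result holds at every signal level and for all drifts below $\sqrt2$ times the signal, which is the sharp limit. For weak signals we also give an efficient algorithm with a finite-sample guarantee.

Section 2 defines the model and the exponent. Section 3 presents the general algorithm and the main theorems. Section 4 treats the Gaussian model, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Gradual Drift without Labels

### 2.1 The Model

Let $(\Theta,d)$ be a metric space. Each $\theta\in\Theta$ indexes a law $P_\theta$ of a feature $X$ and a label $Y\in\{1,\dots,K\}$. Write $Q_\theta$ for the law of $X$ and $\pi_\theta(x)$ for the vector of class probabilities. A *$\Delta$-path* is a sequence with $d(\theta_t,\theta_{t-1})\le\Delta$ for all $t$.

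The learner knows $\Theta$, $\Delta$ and the source $\theta_0$. Our general upper bound needs only a rough estimate of $\theta_0$. At each time $1\le t\le T$ the learner sees $n$ independent draws from $Q_{\theta_t}$. The drift is *fixed* if the $\Delta$-path is chosen in advance. It is *reactive* if $\theta_t$ may be a randomized function of earlier states and earlier data.

An estimate $\hat\pi$ of the class probabilities has loss
$$\mathcal L(\hat\pi,\theta)=\int\|\hat\pi(x)-\pi_\theta(x)\|_1\,dQ_\theta(x)\le2 .$$
This bounds the excess misclassification rate of the plug-in rule. The triangle inequality gives $\mathcal L(\pi_{\theta'},\theta)\le2\|P_\theta-P_{\theta'}\|_1$.

Let $R_T^{\rm fix}\le R_T^{\rm re}$ be the minimax expected losses at time $T$ under the two kinds of drift, with the worst case also taken over $\theta_0$. For either kind, the *lifetime* is
$$T_\varepsilon=\sup\{T: R_t\le\varepsilon\text{ for all }t\le T\}.$$

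We use the following conditions.

- **(C1)** $\Theta$ is compact, and $\theta\mapsto P_\theta$ is injective and continuous in total variation.
- **(C2)** No two of the laws $Q_\theta$ are mutually singular.
- **(C3)** Any two points at distance at most $r$ are joined by a curve in $\Theta$ of length at most $\psi(r)<\infty$, where $\psi(r)\to0$ as $r\to0$.
- **(C4)** A group of label permutations acts on $\Theta$ by isometries, with $P_{g\theta}$ obtained from $P_\theta$ by relabeling. If $Q_\theta=Q_{\theta'}$, then $\theta'=g\theta$ for some $g$ in the group.

Condition (C4) is assumed only where stated. Condition (C3) holds for every compact connected semialgebraic set (Bierstone and Milman, 1988). Gaussian mixtures with positive weights and distinct nondegenerate components are identifiable up to relabeling (Yakowitz and Spragins, 1968). Thus all four conditions hold for any compact, connected, semialgebraic set of such mixtures that is closed under relabeling.

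### 2.2 Twins and Forks

Call $\zeta\neq\zeta'$ *twins* if $Q_\zeta=Q_{\zeta'}$. Define the critical drift
$$\Delta_c=\inf\big\{\max\{d(\theta,\zeta),d(\theta,\zeta')\}:\ \theta\in\Theta,\ \zeta,\zeta'\text{ twins}\big\}.$$
If there are no twins, the current feature law determines the classifier, and labels are never needed. If $\Delta>\Delta_c$, one step can lead to either of two twins, so adaptation fails even with infinite data.

We therefore assume $0<\Delta_c<\infty$, fix $\Delta_0<\Delta_c$, and consider $0<\Delta\le\Delta_0$. Twins are at distance at least $\Delta_c$, so the twin pairs form a compact set. Hence
$$c_0=\tfrac12\min_{\text{twins}}\|P_\zeta-P_{\zeta'}\|_1>0,\qquad \tfrac12\{\mathcal L(\hat\pi,\zeta)+\mathcal L(\hat\pi,\zeta')\}\ge c_0 \tag{1}$$
for every $\hat\pi$ and all twins $\zeta,\zeta'$.

By (C1), the laws $Q_\theta$ have densities $f_\theta$ with respect to a common probability measure $\nu_0$. For $0<\lambda<1$, put
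$$D_\lambda(\theta,\theta')=-\log\int f_\theta^{1-\lambda}f_{\theta'}^{\lambda}\,d\nu_0 .$$
A *fork* is a pair of $\Delta$-paths $(\theta_t,\theta_t')_{t=0}^L$, of any finite length, such that $\theta_0=\theta_0'$ and $\theta_L,\theta_L'$ are twins. Its *cost* is $\sup_\lambda\sum_tD_\lambda(\theta_t,\theta'_t)$. Define
$$C(\Delta)=\inf_{\text{forks}}\ \sup_{0<\lambda<1}\ \sum_{t=0}^LD_\lambda(\theta_t,\theta_t'). \tag{2}$$

**Proposition 1.** *Under (C1)–(C3), there are constants $c_1,c_2>0$ such that $c_1/\Delta\le C(\Delta)\le c_2/\Delta$ for all $\Delta\le\Delta_0$.*

Throughout Sections 2 and 3, constants do not depend on $(n,\Delta,T)$.

## 3. A Windowed Path-Fitting Algorithm

### 3.1 The WPF Algorithm

A natural first attempt is to fit each domain separately and match each fit to the previous one. This cannot exploit slow drift, since one misleading batch can break the chain. The windowed path-fitting (WPF) algorithm instead tests whole paths on windows long enough to contain a fork.

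Its inputs are an estimate $\hat\theta_0$ of the source and a slack $\xi\in(0,1/2)$. Its tuning parameters are a partition $\Pi$ of the feature space into $J$ cells, positive numbers $\tau,h,r,\beta$, and an integer $W$. They are specified in Appendix B.

**Step 1.** Let $b=\lceil h/\Delta\rceil$ and $N=nb$. Counting backward from $T$, divide time into blocks of $b$ domains, and discard the first $t_0<b$ domains. Let $t_j$ be the first time in block $j\ge1$, and let $\hat\nu_j$ be the normalized histogram of its $N$ observations. Define the misfit
$$I(\nu,\theta)=\max\Big\{0,\ \sum_{H\in\Pi}\nu(H)\log\frac{\nu(H)}{Q_\theta(H)+\tau}\Big\}.$$

**Step 2.** Call a $\Delta$-path $(\theta'_t)_{t=0}^T$ *plausible* if

1. $d(\theta_0',\hat\theta_0)\le r/8$;
2. $N\sum_j I(\hat\nu_j,\theta'_{t_j})\le(1-\xi)nC(\Delta)$ on every run of at most $W$ consecutive blocks;
3. $I(\hat\nu_j,\theta'_{t_j})\le\beta/2$ on the last block, if there is one.

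Let $\hat\theta_T$ be the endpoint of any plausible path, or $\hat\theta_0$ if there is none. Output $\pi_{\hat\theta_T}$.

The second requirement is loose enough for the true path to satisfy it for exponentially long. It protects only the identity of the classes. The third supplies the accuracy and is imposed just once.

### 3.2 Theoretical Properties of WPF

**Theorem 1.** *Assume (C1)–(C3). For every $\xi\in(0,1/2)$ and $\varepsilon>0$, there are tuning parameters and constants $c,N_0>0$ with the following property. If $n/\Delta\ge N_0$ and $d(\hat\theta_0,\theta_0)\le r/8$, then for every $T$ and every reactive drift,*
$$\mathbb P\{d(\hat\theta_T,\theta_T)\ge\varepsilon\}\le Te^{-(1-2\xi)nC(\Delta)}+e^{-cn/\Delta}. \tag{3}$$

The second term in (3) is an ordinary estimation error, and it does not accumulate. The first bounds the chance of having moved to a twin. It is linear in $T$, with an exponent that does not depend on $\varepsilon$. The next theorem shows that no method has a better exponent.

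**Theorem 2.** *Assume (C1)–(C3). For every $\xi>0$, there are $c,N_0>0$ such that, for $n/\Delta\ge N_0$ and every $T$,*
$$R^{\rm re}_T\ge c_0\Big[1-\exp\big\{-\lfloor c\Delta T\rfloor\, e^{-(1+\xi)nC(\Delta)}\big\}\Big]. \tag{4}$$
*Under (C4), the same bound holds for $R_T^{\rm fix}$. If in addition $K=2$, it holds for the minimax misclassification rate under fixed drift, with $1/2$ in place of $c_0$.*

**Corollary 1.** *Assume (C1)–(C3), and fix $0<\varepsilon<c_0$. Under reactive drift,*
$$\frac{\log T_\varepsilon}{nC(\Delta)}\longrightarrow1\qquad\text{as } n/\Delta\to\infty .$$
*Under (C4), the same limit holds for fixed drift.*

The limit is uniform over $\Delta\le\Delta_0$. It includes $n\to\infty$ with $\Delta$ fixed, and $n=1$ with $\Delta\to0$. Below the critical exponent, the excess risk can be made arbitrarily small. Above it, with two classes and (C4), no method beats guessing asymptotically in the worst case.

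### 3.3 Semi-supervised WPF Algorithm

Suppose now that occasional labels are available. The semi-supervised algorithm estimates the current state from each labeled batch and restarts WPF there. We compare it with a much stronger learner, which may request the exact value of $\theta_t$ at times chosen from the data seen so far.

**Theorem 3.** *Assume (C1)–(C3), and fix $\xi\in(0,1)$.*

*(a) For every $\varepsilon>0$, there are constants $m,N_0$ such that the following holds for $n/\Delta\ge N_0$. With $m$ labeled examples from every $\lfloor e^{(1-\xi)nC(\Delta)}\rfloor$th domain, semi-supervised WPF has expected loss at most $\varepsilon$ at every time, under every reactive drift.*

*(b) Assume also (C4), and let $n/\Delta\to\infty$ with $T\ge e^{(1+\xi)nC(\Delta)}$. Suppose an online learner makes at most $Te^{-(1+\xi)nC(\Delta)}$ requests in expectation on every fixed path. Then on some fixed path its expected loss, averaged over $t\le T$, is at least $c_0-o(1)$.*

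The critical label rate is therefore $\exp[-\{1+o(1)\}nC(\Delta)]$. At the level of this exponent, a periodic schedule is as good as asking for labels when in doubt.

## 4. Gaussian Mixture Studies

### 4.1 An Explicit Exponent

Let $Y$ be uniform on $\{-1,1\}$ and $X\mid Y\sim N(Y\mu,I_p)$, with $p\ge2$. Take $\Theta=\{\mu:s\le\|\mu\|\le S\}$ with the Euclidean distance, where $0<s\le S<\infty$. This is the Gaussian model of Kumar et al. (2020) and Saberi et al. (2024), with unit variance and bounded means. It satisfies (C1)–(C4), and its twins are the pairs $\pm\mu$.

Let $Z,Z'$ be jointly normal, each standard, with correlation $\cos\phi$. Put
$$B(\phi)=\frac{s^2}2-\log\mathbb E\sqrt{\cosh(sZ)\cosh(sZ')}\quad\text{for }0\le\phi\le\pi,$$
and $B(\phi)=0$ elsewhere.

**Theorem 4.** *We have $\Delta_c=\sqrt2\,s$. For $\Delta<\sqrt2\,s$ and $\omega=2\arcsin\{\Delta/(2s)\}$,*
$$C(\Delta)=\min_{0\le a\le2\omega}\ \sum_{j\in\mathbb Z}B(a+2\omega j). \tag{5}$$
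*Consequently $\Delta C(\Delta)\to(s/2)\int_0^\pi B$ as $\Delta\to0$. This limit is asymptotic to $\pi s^5/32$ as $s\to0$, and to $(\pi-2)s^3/8$ as $s\to\infty$.*

In the cheapest fork, the two means rotate in opposite directions on the inner sphere until they are antipodal. Neither $p$ nor $S$ appears in (5).

### 4.2 A Tapered Spectral Algorithm

WPF searches over paths and is not designed to be fast. For weak signals, a weighted average of second moments suffices. Let $X_{t1},\dots,X_{tn}$ be the data at time $t$, and put $G_t=n^{-1}\sum_iX_{ti}X_{ti}^\top-I_p$. For $t\le0$, set $\mu_t=\mu_0$ and simulate the data from the source.

**Step 1.** Let $k(x)=\cos2x$ for $|x|\le\pi/4$, and $k(x)=0$ otherwise. For $0\le t\le T$, compute a leading unit eigenvector $v_t$ of
$$M_t=\omega\sum_{j\le T}k\{\omega(j-t)\}\,G_j .$$
Choose the signs so that $v_0^\top\mu_0\ge0$ and $v_t^\top v_{t-1}\ge0$.

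**Step 2.** Let $(\hat\lambda,\hat v)$ be the leading eigenpair of the average of the last $\lceil h/\omega\rceil$ matrices $G_j$, with $\hat v^\top v_T\ge0$. Output $\hat\mu_T=\max(\hat\lambda,0)^{1/2}\hat v$.

**Theorem 5.** *For all $\xi,\varepsilon\in(0,1)$, there are $h,c>0$, depending only on $(\xi,\varepsilon)$, with the following property. Suppose that $S\le2s$, $s\le c$, $\Delta\le cs$ and $p+\log(s/\Delta)\le cns^5/\Delta$. Then for every $T$ and every fixed path,*
$$\mathbb P(\|\hat\mu_T-\mu_T\|>\varepsilon s)\le Te^{-(1-\xi)nC(\Delta)}+e^{-cns^5/\Delta}.$$

The dimension may thus grow in proportion to the logarithm of the lifetime. The converse is uniform in $p$, because the construction for $p=2$ embeds in any dimension. The cosine weights match the difference in second moments along the cheapest fork, which is why they give the sharp constant.

## 5. Concluding Remarks

Three questions remain. First, without (C4) our converse uses reactive drift. Theorem 1 still applies to fixed paths, but we do not determine their exact exponent for such classes. Second, we identify the exponent and not the subexponential factor, and $N_0$ depends on the class through compactness. Third, we have a sharp polynomial-time algorithm only for two weakly separated Gaussian classes under slow drift. Whether one exists for general mixtures in high dimension is open.

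## Appendix

### A. Preliminaries and Proof of Proposition 1

By Hölder's inequality, $D_\lambda$ is nonnegative and concave in $\lambda$. Hence, for $0<\kappa<1/2$,
$$D_\lambda\le2D_{1/2},\qquad D_{(1-2\kappa)\lambda+\kappa}\ge(1-2\kappa)D_\lambda. \tag{6}$$
By (C1) and (C2), $D_{1/2}$ is finite and continuous on $\Theta^2$. It vanishes exactly on the diagonal and at twins. Put $\bar D=2\max D_{1/2}$.

For $0<r\le(\Delta_c-\Delta_0)/4$, define the open sets
$$\mathcal A_r=\{(\theta,\theta'):d(\theta,\theta')<r\},$$
$$\mathcal B_r=\{(\theta,\theta'):d(\theta,\zeta)<r,\ d(\theta',\zeta')<r\text{ for some twins }\zeta,\zeta'\}.$$
By compactness, $D_{1/2}$ has a positive lower bound $\beta(r)$ outside $\mathcal A_r\cup\mathcal B_r$.

Suppose that a pair of $\Delta$-paths is in $\mathcal A_r$ at time $u$ and in $\mathcal B_r$ at time $v\ge u$. Then $\theta_u$ is within $(v-u)\Delta+2r$ of both members of a twin pair. This quantity is therefore at least $\Delta_c$, so
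$$(v-u-1)\Delta\ge(\Delta_c-\Delta_0)/2. \tag{7}$$
In particular, the two sets are disjoint.

Call $[u,v]$ a *crossing* if, in addition, the pair lies outside both sets for $u<t<v$. Its cost is $\sup_\lambda\sum_{u<t<v}D_\lambda(\theta_t,\theta_t')$. Every pair that starts in $\mathcal A_r$ and visits $\mathcal B_r$ contains a crossing: take the first visit to $\mathcal B_r$ and the last earlier visit to $\mathcal A_r$.

**Lemma 1.** *There is a function $e(r)\to0$, as $r\to0$, such that every crossing extends to a fork with at most $2\lceil\psi(r)/\Delta\rceil$ extra steps and extra cost at most $e(r)/\Delta$.*

*Proof.* Before time $u$, hold the first path at $\theta_u$ and move the second from $\theta_u$ to $\theta'_u$. After time $v$, move the two paths to the nearby twins. By (C3), each extension takes at most $\lceil\psi(r)/\Delta\rceil$ steps. Its outermost pair has zero cost, so it adds at most $\bar D\psi(r)/\Delta$.

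By (6), each of the times $u$ and $v$ adds at most $e_1(r)=2\sup_{\mathcal A_r\cup\mathcal B_r}D_{1/2}$. This tends to zero by uniform continuity. Take $e(r)=2\bar D\psi(r)+2\Delta_0e_1(r)$. ∎

*Proof of Proposition 1.* Fix $r$. Every fork contains a crossing, so by (7) its cost is at least $\beta(r)(\Delta_c-\Delta_0)/(2\Delta)$. For the upper bound, hold one path at a point that has a twin, and move the other path to that twin. The cost is at most $\bar D\psi(\operatorname{diam}\Theta)/\Delta$. ∎

### B. Proof of Theorem 1

**Lemma 2.** *For $\kappa\in(0,1/2)$ and $\delta>0$, there are a finite partition $\Pi$ and $\tau,h>0$ such that, whenever $d(\theta,\bar\theta)\le h$ and $d(\theta',\bar\theta')\le h$:*

*(i) $Q_\theta(H)\le Q_{\bar\theta}(H)+\tau$ for all $H\in\Pi$;*

*(ii) $D_\lambda(\theta,\theta')\le(1-\lambda)I(\nu,\bar\theta)+\lambda I(\nu,\bar\theta')+\delta$ for all probability vectors $\nu$ and all $\lambda\in[\kappa,1-\kappa]$.*

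*Proof.* Choose $\gamma\in(0,1]$ with $4\gamma^\kappa e^{\bar D}\le\delta$. The family $\{f_\theta\}$ is compact in $L^1(\nu_0)$. Approximate a finite net by simple functions, and recall that averaging over cells is an $L^1$ contraction. This gives a finite partition $\Pi$ such that every $f_\theta$ is within $\gamma/3$ of its cell average. We may assume that all $J$ cells have positive measure.

Set $\tau=\gamma/(3J)$. Choose $h$ so that $d(\theta,\bar\theta)\le h$ implies $\|f_\theta-f_{\bar\theta}\|_1\le\tau$. This proves (i).

Let $\tilde f$ equal $\{Q_{\bar\theta}(H)+\tau\}/\nu_0(H)$ on each cell $H$, and define $\tilde f'$ from $\bar\theta'$ in the same way. These functions have integrals at most $2$, and they are within $\gamma$ of $f_\theta$ and $f_{\theta'}$ in $L^1$. The inequality $|x^a-y^a|\le|x-y|^a$ for $0<a<1$, together with Hölder's inequality, gives
$$\sum_H\{Q_{\bar\theta}(H)+\tau\}^{1-\lambda}\{Q_{\bar\theta'}(H)+\tau\}^{\lambda}
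=\int\tilde f^{1-\lambda}(\tilde f')^{\lambda}\,d\nu_0\le e^{-D_\lambda(\theta,\theta')}+4\gamma^\kappa\le e^{-D_\lambda(\theta,\theta')+\delta}.$$
By the log-sum inequality, $(1-\lambda)I(\nu,\bar\theta)+\lambda I(\nu,\bar\theta')$ is at least minus the logarithm of the left side. This proves (ii). ∎

*Choice of parameters.* Take $r\le\min\{\varepsilon,(\Delta_c-\Delta_0)/4\}$ with $e(r)\le\xi c_1/4$. Then set
$$\beta=\beta(r),\qquad\ell=\Delta_0+2c_2/\beta,\qquad\kappa=\xi/8,\qquad\delta=\min\{\beta/4,\ \xi c_1/(4\ell)\}.$$
Take $\Pi,\tau,h$ from Lemma 2, reducing $h$ so that $h\le r/4$. Put $W=\lceil\ell/h\rceil+1$. None of these depends on $(n,\Delta,T)$.

*The true path is plausible with high probability.* Condition on the past up to the choice of $\theta_{t_j}$. Every state in block $j$ is within $(b-1)\Delta\le h$ of $\theta_{t_j}$. By Lemma 2(i), each observation in the block falls in $H$ with conditional probability at most $Q_{\theta_{t_j}}(H)+\tau$, even under reactive drift.

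At most $\exp\{-N\sum_H\nu(H)\log\nu(H)\}$ sequences of cells have histogram $\nu$. So $\hat\nu_j=\nu$ has conditional probability at most $e^{-NI(\nu,\theta_{t_j})}$. There are at most $(N+1)^J$ histograms, and hence
$$\mathbb E\big[e^{NI(\hat\nu_j,\theta_{t_j})}\mid\text{past}\big]\le(N+1)^J.$$

Since $I\ge0$, only maximal runs of blocks need to be checked, and there are at most $T$ of them. By iterated conditioning and Markov's inequality, the true path is implausible with probability at most
$$T(N+1)^{JW}e^{-(1-\xi)nC(\Delta)}+(N+1)^Je^{-N\beta/2}.$$
We have $hn/\Delta\le N\le(h+\Delta_0)n/\Delta$ and $nC(\Delta)\ge c_1n/\Delta$. For large $n/\Delta$, the last display is therefore bounded by the right side of (3).

*Any two plausible paths end within $r$ of each other.* Let $(\theta_t)$ and $(\theta'_t)$ be plausible. For $t\le t_0$ their distance is at most $r/4+2h<r$, so the pair is in $\mathcal A_r$.

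An interval $U\subset(t_0,T]$ with $|U|\le\ell/\Delta$ meets at most $W$ blocks. Apply Lemma 2(ii) at each $t\in U$, using the histogram and first states of its block. For $\lambda\in[\kappa,1-\kappa]$, the second plausibility requirement gives
$$\sum_{t\in U}D_\lambda(\theta_t,\theta_t')\le(1-\xi)C(\Delta)+\delta|U|. \tag{8}$$

Suppose that the pair visits $\mathcal B_r$. It then has a crossing with $u\ge t_0$. Let $U=\{t:u<t<v\}$.

If $|U|>\ell/\Delta$, apply (8) with $\lambda=1/2$ to a subinterval of $\lfloor\ell/\Delta\rfloor\ge2c_2/(\beta\Delta)$ points. At each of them $D_{1/2}-\delta\ge3\beta/4$. This gives $3c_2/(2\Delta)\le C(\Delta)$, which contradicts Proposition 1.

Hence $|U|\le\ell/\Delta$. By Lemma 1, the crossing costs at least $C(\Delta)-e(r)/\Delta\ge(1-\xi/4)C(\Delta)$. Now (6) and (8) give
$$(1-\xi/4)^2C(\Delta)\le\max_{\kappa\le\lambda\le1-\kappa}\sum_{t\in U}D_\lambda(\theta_t,\theta'_t)\le(1-3\xi/4)C(\Delta),$$
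which is impossible. So the pair never visits $\mathcal B_r$.

If $T=t_0$, we are done. Otherwise the third requirement and Lemma 2(ii) give $D_{1/2}(\theta_T,\theta_T')\le\beta/2+\delta<\beta$. The final pair thus lies in $\mathcal A_r\cup\mathcal B_r$, and hence in $\mathcal A_r$. ∎

### C. Proofs of Theorem 2, Corollary 1 and Theorem 3

For a fork of length $L$, let $F_0$ and $F_1$ be the joint densities of the $nL$ observations at times $1,\dots,L$ along its two branches. Define the *overlap* $\varrho=\int\min(F_0,F_1)$.

**Lemma 3.** *For every $\xi>0$, there are $c,N_0>0$ such that, for $n/\Delta\ge N_0$, some fork has $2L\le1/(c\Delta)$ and $\varrho\ge e^{-(1+\xi)nC(\Delta)}$.*

*Proof.* Fix a small $\kappa>0$, and choose $r$ with $e(r)\le\kappa c_1$. Take a fork of cost at most $(1+\kappa)C(\Delta)$ and a crossing inside it. The crossing has at most $(1+\kappa)C(\Delta)/\beta(r)$ interior points. Lemma 1 extends it to a fork with $L=O(1/\Delta)$ and cost at most $(1+2\kappa)C(\Delta)$.

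For this fork, let $\Phi(\lambda)=n\sum_tD_\lambda(\theta_t,\theta_t')$, and let $\lambda$ maximize $\Phi$ on $[\kappa,1-\kappa]$. Take expectations under the product density $e^{\Phi(\lambda)}F_0^{1-\lambda}F_1^\lambda$. Put $V=\log(F_1/F_0)$ and $\chi(x)=\max\{\lambda x,-(1-\lambda)x\}$. Then
$$\varrho=e^{-\Phi(\lambda)}\,\mathbb Ee^{-\chi(V)},\qquad\mathbb EV=-\Phi'(\lambda).$$
Since $\chi$ is $1$-Lipschitz, Jensen's inequality gives
$$-\log\varrho\le\Phi(\lambda)+\chi(\mathbb EV)+(\operatorname{Var}V)^{1/2}.$$

If $\lambda$ is interior, then $\mathbb EV=0$. If $\lambda=\kappa$, concavity and nonnegativity of $\Phi$ give $0\le\mathbb EV\le\Phi(\kappa)/(1-\kappa)$. The other endpoint is symmetric. In all cases $\chi(\mathbb EV)\le\kappa\Phi(\lambda)/(1-\kappa)$.

For a single observation with densities $f,f'$ and $x=\log(f'/f)$, we have $f^{1-\lambda}(f')^\lambda\le(f+f')e^{-\kappa|x|}$. Also $x^2e^{-\kappa|x|}\le\kappa^{-2}$, and the normalizing factor is at most $e^{\bar D}$. By independence, $\operatorname{Var}V\le2e^{\bar D}nL/\kappa^2$. Therefore
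$$-\log\varrho\le\frac{1+2\kappa}{1-\kappa}\,nC(\Delta)+O\big(\sqrt{n/\Delta}\big).$$
Choose $\kappa$ small and then $N_0$ large. ∎

Fix this fork. Draw a fair bit $Z$ and data $x\sim F_Z$. Declare the bit *erased* with probability $\min\{F_0(x),F_1(x)\}/F_Z(x)$. Erasure has probability $\varrho$. On erasure, the joint density of $(Z,x)$ is proportional to $\min\{F_0(x),F_1(x)\}$. Thus an erased bit is fair and independent of its data.

*Proof of Theorem 2 for reactive drift.* Start at the root of the fork. In each round, draw a new bit $Z$ and follow branch $Z$. If the bit is erased, stay at the end of the branch forever. Otherwise walk back along the same branch and start another round.

There is time for at least $\lfloor c\Delta T\rfloor$ rounds. An erasure therefore occurs with probability at least $1-\exp(-\lfloor c\Delta T\rfloor\varrho)$. After it, the data have the same law for both values of the erased bit. Given an erasure and all the data, $\theta_T$ is equally likely to be either twin. Now (1) proves (4).

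*Proof of Theorem 2 for fixed drift.* By (C4), $\theta'_L=g\theta_L$ for some $g$. The continuous function $\theta\mapsto d(\theta,g\theta)$ takes values in $\{0\}\cup[\Delta_c,\infty)$ and is nonzero at $\theta_L$. Since $\Theta$ is connected, $\theta$ and $g\theta$ are twins for every $\theta$.

Draw independent fair bits $Z_1,Z_2,\dots$ in advance, and start at $\theta_0$. Suppose that round $i$ starts at $g^j\theta_0$. Follow the image under $g^j$ of branch $Z_i$, which ends at $g^{j+Z_i}\theta_L$. Then return through
$$g^{j+Z_i}\theta_{L-1},\ \dots,\ g^{j+Z_i}\theta_0 .$$
Stay still after the last complete round. Because $g$ is an isometry, this defines a prior on fixed $\Delta$-paths.

Relabeling does not change feature laws. So the outward data in round $i$ have density $F_{Z_i}$, and the law of the return data does not depend on the bits. Introduce an erasure indicator for each round, as above. These indicators are independent and are used only in the analysis.

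Suppose that round $i$ is erased. Condition on all unlabeled data, all erasure indicators, and all bits except $Z_i$. Then $Z_i$ is fair. At every later time, its two values give states of the form $\theta$ and $g\theta$. Applying (1) with the first erased round proves (4) for the Bayes risk, and hence for $R^{\rm fix}_T$.

If $K=2$, then $g$ exchanges the labels. The error rates of any classifier under $\theta$ and $g\theta$ sum to one, which proves the last claim. ∎

*Proof of Corollary 1.* Apply Theorem 1 with an accuracy that makes the loss at most $\varepsilon/2$ on its success event. For large $n/\Delta$, this gives $T_\varepsilon\ge\lfloor e^{(1-3\xi)nC(\Delta)}\rfloor$.

For the converse, $\log(1/\Delta)\le\log(n/\Delta)=o\{nC(\Delta)\}$. So the right side of (4) tends to $c_0>\varepsilon$ at $T=\lceil e^{(1+2\xi)nC(\Delta)}\rceil$. Let $\xi\to0$. ∎

*Proof of Theorem 3.* (a) A class that is totally bounded in total variation has a uniformly consistent estimator in that distance (Yatracos, 1985). By (C1), the map $P_\theta\mapsto\theta$ is uniformly continuous. Hence a constant number $m$ of labeled examples locates the current state within $r/8$, with probability at least $1-\varepsilon/8$. Apply Theorem 1 from the latest labeled domain, with slack $\xi/4$ and an accuracy that gives loss at most $\varepsilon/2$. The expected loss is at most $3\varepsilon/4+o(1)$.

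(b) Use the prior on fixed paths, with $\varrho\ge e^{-(1+\xi/4)nC(\Delta)}$. Let $q=\lceil e^{(1+\xi/2)nC(\Delta)}\rceil$. Consider a time $t$ in round $i>q$. Suppose that one of the preceding $q$ rounds is erased, and let $i'$ be the latest such round. Condition on the unlabeled data, the erasure indicators, the learner's randomness, and all bits except $Z_{i'}$.

The learner behaves identically under both values of $Z_{i'}$ until it makes a request in round $i'$ or later. So the event that it makes no such request by time $t$ does not depend on $Z_{i'}$. On this event, its conditional expected loss at time $t$ is at least $c_0$, by (1).

Each request can destroy this event for at most $q+1$ rounds, that is, for at most $2L(q+1)$ times. The first $q$ rounds and the final incomplete round also occupy at most $2L(q+1)$ times. The average expected loss is therefore at least
$$c_0\Big[1-e^{-q\varrho}-2L(q+1)\big\{T^{-1}+e^{-(1+\xi)nC(\Delta)}\big\}\Big]=c_0-o(1).$$
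Some path in the support of the prior attains at least this value. ∎

### D. Proof of Theorem 4

We have $\max_\pm\|\mu\pm\zeta\|^2\ge\|\mu\|^2+\|\zeta\|^2\ge2s^2$, with equality for orthogonal vectors of length $s$. Hence $\Delta_c=\sqrt2s$.

Relative to $N(0,I_p)$, the density of $Q_\mu$ is $e^{-\|\mu\|^2/2}\cosh(\mu^\top x)$. Thus $D_{1/2}(\mu,\mu')=B(\phi)$ for two vectors of length $s$ at angle $\phi$.

*Longer vectors cost at least as much.* Let $\mu,\mu'\in\Theta$ be at angle $\phi$. Put $u=(\mu+\mu')/2$ and $v=(\mu-\mu')/2$. For $G\sim N(0,I_p)$,
$$e^{-D_{1/2}(\mu,\mu')}=e^{-(\|u\|^2+\|v\|^2)/2}\,\mathbb E\sqrt{1+\sinh^2(u^\top G)+\sinh^2(v^\top G)} .$$

Šidák (1967) showed that centered jointly normal variables satisfy $\mathbb P(|U|\le a,|V|\le b)\ge\mathbb P(|U|\le a)\mathbb P(|V|\le b)$. Hence $e^{-z\sinh^2U}$ and $e^{-z\sinh^2V}$ have nonnegative covariance for each $z>0$. Combine this with
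$$\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-zx})z^{-3/2}\,dz.$$
It follows that replacing $u,v$ by orthogonal vectors of the same lengths does not increase $D_{1/2}$.

Projection onto the ball of radius $s$ is odd and $1$-Lipschitz. So $\|u\|\ge s\cos(\phi/2)$ and $\|v\|\ge s\sin(\phi/2)$. In each of the two orthogonal directions, apply a channel $x\mapsto ax+(1-a^2)^{1/2}N(0,1)$ that reduces the length to this lower bound. By data processing, $D_{1/2}$ does not increase. Hence $D_{1/2}(\mu,\mu')\ge B(\phi)$.

*The cheapest fork.* Expand the even function $\sqrt{\cosh(sz)}$ in orthonormal Hermite polynomials, with coefficients $a_m$. This gives $e^{-B(\phi)}=e^{-s^2/2}\sum_ma_{2m}^2\cos^{2m}\phi$. So $B$ increases up to $\pi/2$ and decreases afterward.

By the same projection, the direction of a $\Delta$-path turns by at most $\omega$ per step. The angle $\phi_t$ between the branches of a fork thus goes from $0$ to $\pi$ in steps of at most $2\omega$. Let $i$ be the first time with $\phi_i>\pi/2$, and put $a=\phi_{i-1}$. Then $B(\phi_{i-1})=B(a)$ and $B(\phi_i)\ge B(a+2\omega)$.

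For each $j\ge2$ with $a+2\omega j<\pi$, the angle visits $(a+2\omega(j-1),\,a+2\omega j]$. For each $j\le-1$ with $a+2\omega j>0$, it visits $[a+2\omega j,\,a+2\omega(j+1))$. These visits occur at distinct times, different from $i-1$ and $i$. Each costs at least $B(a+2\omega j)$. Taking $\lambda=1/2$ in (2) proves the lower bound in (5).

Conversely, let $\phi_t$ run through $0$, the points of $a+2\omega\mathbb Z$ in $(0,\pi)$, and $\pi$. Place the two means at angles $\pm\phi_t/2$ on a circle of radius $s$. This is a fork. A reflection exchanges its branches, so $D_\lambda=D_{1-\lambda}$, and the supremum is attained at $1/2$ by concavity. This proves (5).

*Limits.* Formula (5) is a Riemann sum with mesh $2\omega\sim2\Delta/s$, which gives the limit as $\Delta\to0$.

As $s\to0$, we have $e^{-s^2/4}\sqrt{\cosh(sZ)}=1+s^2(Z^2-1)/4+O(s^4)$ in $L^2$. Since $\mathbb E(Z^2-Z'^2)^2=4\sin^2\phi$, it follows that
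$$B(\phi)=s^4\sin^2(\phi)/8+O(s^6) \tag{9}$$
uniformly on $[0,\pi]$.

For large $s$, bound the square root of each mixture density above by the sum of the square roots of its two terms, and below by either one. This gives $|B(\phi)-s^2\sin^2(\phi/2)/2|\le\log2$ on $[0,\pi/2]$. Integrating these estimates, and using symmetry about $\pi/2$, gives the two constants. ∎

### E. Proof of Theorem 5

Write $\Lambda=ns^4/\omega$ and $u_t=\mu_t/\|\mu_t\|$. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $c\to0$, with $\xi,\varepsilon$ fixed. The assumptions give $\Lambda=\{1+o(1)\}ns^5/\Delta$ and $p+\log(1/\omega)=o(\Lambda)$. By (5) and (9),
$$nC(\Delta)=\{\pi/32+o(1)\}\Lambda. \tag{10}$$

*Norm bounds.* The observations are independent and uniformly sub-Gaussian, and $\mathbb EG_j=\mu_j\mu_j^\top$. Bernstein's inequality and a $1/4$-net (Vershynin, 2018) give, for every interval $U$ and $z>0$,
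$$\mathbb P\Big\{\Big\||U|^{-1}\sum_{j\in U}(G_j-\mu_j\mu_j^\top)\Big\|>z\Big\}\le2\cdot9^pe^{-c_3n|U|\min(z^2,z)}, \tag{11}$$
where $c_3$ is universal.

There are $O(T/\omega^2)$ intervals $U\subset[-2/\omega,T]$ with $|U|\le2/\omega$. Apply (11) with $z$ a large multiple of $s^2/(\omega|U|)$. For a universal constant $A$, all these intervals satisfy $\|\omega\sum_{j\in U}G_j\|\le As^2$, except with probability $Te^{-\Lambda}$.

The functions $k$ and $k'$ have total variations $2$ and $8$. On the event just described, summation by parts gives
$$\|M_t\|\le2As^2,\qquad\|M_t-M_{t-1}\|\le8A\omega s^2 . \tag{12}$$

*The true direction beats every orthogonal direction.* Fix $t$ and a unit vector $w\perp u_t$. Write $k_j=k\{\omega(j-t)\}$, $a_j=u_t^\top\mu_j$ and $b_j=w^\top\mu_j$. Inside the window, the angle between $u_j$ and $u_t$ is at most $\omega|j-t|\le\pi/4$. Hence $a_j^2-b_j^2\ge s^2k_j$.

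For $X\sim Q_{\mu_j}$ and $0\le z<1/2$,
$$\mathbb Ee^{-z\{(u_t^\top X)^2-(w^\top X)^2\}}=(1-4z^2)^{-1/2}\exp\Big(-\frac{za_j^2}{1+2z}+\frac{zb_j^2}{1-2z}\Big).$$
At $z=s^2k_j/4$, the logarithm of the right side is at most $-\{1-O(s^2)\}s^4k_j^2/8$. Put $V_t=\omega\sum_{j\le T}k_j^2$ and $y=\xi/100$. Multiplying over the observations and applying Markov's inequality gives
$$\mathbb P\big(u_t^\top M_tu_t-w^\top M_tw\le2ys^2\big)\le\exp\big[\Lambda\{y/2-V_t/8+o(1)\}\big].$$

For complete windows, $V_t=\pi/4+o(1)$. At most $1/\omega$ windows are cut off at $T$, and for these $V_t\ge\pi/8-o(1)$. Take a union bound over $t$ and over a $y/(4A)$-net of the unit sphere in $u_t^\perp$. The net has $e^{o(\Lambda)}$ points. By (12), moving to the nearest net point changes $w^\top M_tw$ by at most $ys^2$. Using (10), we conclude that (12) and
$$u_t^\top M_tu_t-w^\top M_tw\ge ys^2\quad\text{for all }0\le t\le T\text{ and all unit }w\perp u_t \tag{13}$$
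hold together, except with probability $Te^{-(1-\xi)nC(\Delta)}+e^{-\Lambda/30}$.

*The sign is preserved.* Work on this event. Write $v_t=\alpha u_t+(1-\alpha^2)^{1/2}w$ with a unit vector $w\perp u_t$. Then $\|v_t-w\|\le\sqrt2|\alpha|$. By (13) and (12),
$$ys^2\le v_t^\top M_tv_t-w^\top M_tw\le6As^2|\alpha| .$$
Thus $|v_t^\top u_t|\ge y/(6A)$ for every $t$.

By (13) and the min–max principle, the two leading eigenvalues of $M_t$ differ by at least $ys^2$. The Davis–Kahan theorem bounds the change in a sign-aligned leading eigenvector by $2^{3/2}$ times the norm of the perturbation divided by this gap (Yu et al., 2015). So $\|v_t-v_{t-1}\|\le23A\omega/y$. Also $\|u_t-u_{t-1}\|\le\omega$.

For small $c$, the inner product $v_t^\top u_t$ therefore changes by less than $y/(6A)$ per step, and it cannot change sign. Hence $v_T^\top u_T\ge y/(6A)$.

*The final estimate.* Since $\Delta\le s\omega$, we have $\|\mu_j\mu_j^\top-\mu_T\mu_T^\top\|\le4hs^2$ over the last $\lceil h/\omega\rceil$ domains. By (11), the average in Step 2 is within $5hs^2$ of $\mu_T\mu_T^\top$, except with probability $2\cdot9^pe^{-c_3h^3\Lambda}$. In that case
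$$\big|\hat\lambda-\|\mu_T\|^2\big|\le5hs^2,\qquad \min_\pm\|\hat v\pm u_T\|\le15h.$$

Choose $h<\min\{y/(90A),\varepsilon/35\}$. Alignment with $v_T$ then selects the sign for which $\|\hat v-u_T\|\le15h$. Consequently $\|\hat\mu_T-\mu_T\|\le35hs\le\varepsilon s$. For small $c$, the two failure probabilities that do not involve $T$ sum to at most $e^{-cns^5/\Delta}$. ∎
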